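# Optimal Regret in Stochastic Online Learning under Differential Privacy, for Every Class of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

With $K$ actions and i.i.d. losses, $\varepsilon$-differential privacy adds $\Theta(\frac{\log K}{\varepsilon})$ to the worst-case regret, however long the game lasts (Wu and Wang, 2025; Cesari and Colomboni, 2026). *What takes the place of $K$ when the experts form an arbitrary, possibly infinite, class of binary predictors, and the guarantee is $(\varepsilon,\delta)$-privacy?* We show that the answer is $K(1/\delta)$, the largest number of experts that $1/\delta$ adaptive queries can tell apart.

First, in the realizable setting, the optimal regret over an unbounded horizon is $\Theta\big(\frac{\log K(1/\delta)}{\varepsilon}\big)$. This holds with universal constants for every individual class and all $0\le\delta\le c(\varepsilon/d)^2$, where $d$ is the Littlestone dimension. Earlier bounds for general classes either grow with the horizon $T$ or are of order $d/\delta$. Second, for arbitrary noisy distributions we obtain regret $O\big(\min\{\sqrt{vT},\frac{v}{\Delta_{\min}}\}+\frac{\log K(1/\delta)}{\varepsilon}\big)$, where $v$ is the VC dimension and $\Delta_{\min}$ is the gap. The optimal rate for $K$ actions is a special case.

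## 1 Introduction

A learner that keeps updating a public predictor can leak information about the people in its data stream. Differential privacy (DP; Dwork and Roth, 2014) limits this leakage. We study the total regret that this protection costs when the data are i.i.d.

For $K$ unrelated actions, Hu and Mehta (2024) raised this as an open problem. Wu and Wang (2025) showed that the cost can be both independent of the horizon and polylogarithmic in $K$. They also found the exact order $\frac{\log K}{\varepsilon}$ in a noise-free version of the problem. Cesari and Colomboni (2026) then proved the same order in the presence of noise.

In most learning problems the experts are the members of a structured and often infinite class $\mathcal H$, and $\log K$ gives no information. Classes of finite Littlestone dimension $d$ can be learned online with approximate DP, but the known bounds grow with $T$ or are as large as $d/\delta$. Against an oblivious adversary, one of these defects is unavoidable (Sanyal, 2026).

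We determine the optimal rate for every class in the noise-free (realizable) stochastic setting. Let $K(m)$ be the largest number of experts that a decision tree of depth $m$ can distinguish. The rate is
$$\Theta\left(\frac{\log K(1/\delta)}{\varepsilon}\right).$$
Under pure DP this is $\frac{\log|\mathcal H|}{\varepsilon}$, so the structure of the class never helps. Under approximate DP it lies between $\frac d\varepsilon$ and $\frac{d\log(1/\delta)}{\varepsilon}$, and both ends occur. With noisy labels, the same quantity enters our upper bound as an additive term.

The algorithm is an exponential mechanism whose prior may have infinite mass. The prior gives each predictor a weight determined by the size of its neighborhoods. We show that, for every dataset, a finite *shortlist* then dominates everything that could compete with it. Sampling from this shortlist is private, although the shortlist depends on the data. We choose it by minimizing a potential that also pays for every mistake.

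**Table 1.** Earlier and new rates, up to constants.

| Setting | Lower bound | Upper bound |
|---|---|---|
| $K$ actions, i.i.d., pure DP | $\frac{\log K}{\Delta_{\min}}+\frac{\log K}{\varepsilon}$ (Hu et al., 2021) | $\frac{\log K}{\Delta_{\min}}+\frac{\log^2K}{\varepsilon}$ (Wu and Wang, 2025); matching (Cesari and Colomboni, 2026) |
| Any class, realizable, oblivious | $\min\{\frac d\varepsilon\log^{2/3}T,\frac d\delta\}$ (Sanyal, 2026) | $\frac d\delta$ (Dmitriev et al., 2024); $\tilde O(\frac{d^{9.5}\log T\log(1/\delta)}{\varepsilon})$ (Lyu, 2025) |
| Any class, realizable, i.i.d. | $\frac{\log K(1/\delta)}{\varepsilon}$ (**this work**) | $\frac{\log K(1/\delta)}{\varepsilon}$ (**this work**) |
| Any class, noisy, i.i.d. | | $\min\{\sqrt{vT},\frac v{\Delta_{\min}}\}+\frac{\log K(1/\delta)}{\varepsilon}$ (**this work**) |

**Table 2.** Variants of Algorithm 1, with $n_0=\lceil\delta^{-2}\rceil$. The rule $\mathrm{Select}_M$ is defined in Section 3.1.

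| Case | Selection rule on a sample of size $n$ |
|---|---|
| Theorem 1, $\delta>0$ | $\mathrm{Select}_M$ with $M=n_0^2$ |
| Theorem 3, $\delta>0$ | $\mathrm{Select}_M$ with $M=\max\{n_0,n\}^2$ |
| Either theorem, $\delta=0$, finite $\mathcal H$ | draw $h\in\mathcal H$ with probability proportional to $\exp(-\frac\varepsilon2\cdot\text{mistakes of }h)$ |

> **Algorithm 1.**
> Fix any $J_0\in\mathcal H$. For $r=1,2,\dots$:
> 1. Publish $J_{r-1}$ in rounds $2^{r-1},\dots,2^r-1$, and store the examples of these rounds.
> 2. Draw $n$ uniformly from the integers in $(2^{r-2},2^{r-1}]$.
> 3. Apply the selection rule to the first $n$ stored examples to get $J_r$. Discard the stored examples.

**Organization.** Section 2 gives the setting and earlier work. Section 3 proves the optimal rate for every class, and Section 4 treats noisy labels. The appendix contains the remaining proofs.

## 2 Preliminaries

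### 2.1 Problem setting

Let $\mathcal X$ be a domain, taken countable to avoid questions of measurability. A *predictor* is an element of $\mathcal U=\{0,1\}^{\mathcal X}$. The *experts* form a known class $\mathcal H\subseteq\mathcal U$ with $|\mathcal H|\ge2$. There is an unknown distribution $\mathcal P$ on $\mathcal X\times\{0,1\}$. In round $t$:

1. The learner publishes a predictor $I_t\in\mathcal U$.
2. An example $z_t=(x_t,y_t)\sim\mathcal P$ is drawn independently and shown to the learner.
3. The learner suffers the loss $\ell(I_t,z_t)=\mathbf 1\{I_t(x_t)\ne y_t\}$.

Write $\mu(f)=\mathbb E\,\ell(f,z)$. We assume that some $h^*$ minimizes $\mu$ over $\mathcal H$, and put $\Delta(f)=\mu(f)-\mu(h^*)$. Then
$$\mathrm{PseudoRegret}(\mathcal A;T,\mathcal P)=\sum_{t=1}^T\mathbb E[\Delta(I_t)].$$
The distribution is *realizable* if $\mu(h^*)=0$. In that case the pseudoregret is the expected number of mistakes.

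**Definition 1 (Event-level privacy).** A learner is $(\varepsilon,\delta)$-DP if, for every $T$, every two example sequences differing in one round, and every event $E$ concerning $(I_1,\dots,I_T)$, the two probabilities of $E$ satisfy $\mathbb P[E]\le e^\varepsilon\mathbb P'[E]+\delta$. The sequences need not be realizable.

We always take $0<\varepsilon\le1$. Our question is:

**For a given class $\mathcal H$, what is the order of**
$$R^*(\mathcal H;\varepsilon,\delta)=\sup_{T}\ \inf_{(\varepsilon,\delta)\text{-DP }\mathcal A}\ \sup_{\text{realizable }\mathcal P}\mathrm{PseudoRegret}(\mathcal A;T,\mathcal P)\,?$$

The answer involves decision trees. A *tree* is a finite binary tree in which each internal node carries a point $x\in\mathcal X$ and has outgoing edges labeled $0$ and $1$. A predictor $f$ follows the edge $f(x)$. A leaf $\lambda$ has depth $|\lambda|$, and its *cell* $[\lambda]\subseteq\mathcal U$ consists of the predictors that reach it.

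**Definition 2.** A set $B\subseteq\mathcal U$ is *$m$-separated* if some tree of depth at most $m$ sends its elements to distinct leaves. Let $K(m)$ be the largest size of an $m$-separated subset of $\mathcal H$, and let $K(\infty)=|\mathcal H|$.

The *Littlestone dimension* $d$ is the largest depth of a complete tree all of whose cells meet $\mathcal H$. The empty class has dimension $-1$. If a nonempty class of finite dimension is split by its value at a point, one of the two parts has smaller dimension (Littlestone, 1988). The VC dimension $v$ satisfies $1\le v\le d$.

Throughout, $c>0$ is a sufficiently small universal constant and $C_0$ is a sufficiently large one. All constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are universal.

### 2.2 Best existing results

For $K$ actions with losses in $[0,1]$ and gap $\Delta_{\min}$, the optimal regret under pure DP is $\Theta(\frac{\log K}{\Delta_{\min}}+\frac{\log K}\varepsilon)$ (Hu et al., 2021; Cesari and Colomboni, 2026).

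For general classes there are two sources of upper bounds. One is private PAC learning, which is possible exactly when $d<\infty$ (Alon et al., 2019; Bun et al., 2020). The dependence of its sample complexity on $d$ was reduced to $\tilde O(d^6)$ by Ghazi et al. (2021), to $\tilde O(d^5)$ by Lyu (2025), and to $O(d\log d)$ by Moran and Yan (2026). A PAC learner can be run on doubling epochs (Asi et al., 2023). Its worst-case guarantee is then paid once per epoch, so the bound grows with $\log T$ even if the PAC learner is optimal.

The other source is private online learning against oblivious adversaries. Golowich and Livni (2021) and Lyu (2025) give mistake bounds logarithmic in $T$. A subsampled form of Littlestone's algorithm makes $O(d/\delta)$ expected mistakes for all $T$ (Dmitriev et al., 2024; see Sanyal, 2026). To our knowledge this is the only earlier $T$-independent bound for general classes in our model. For $d\ge2$ and $\delta\le\min\{\varepsilon^2,1/4\}$, it is optimal against oblivious adversaries as $T\to\infty$ (Sanyal, 2026).

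### 2.3 Related work

Further lower bounds for oblivious adversaries appear in Cohen et al. (2024) and Li et al. (2024). Sanyal (2026) also gives $T$-independent bounds in a weaker model, where only the current prediction is released. The function $K(m)$ is known in model theory as the thicket shatter function (Bhaskar, 2021).

We use several ideas from earlier work.

- Charging all selection errors to one log-partition function is the argument of Wu and Wang (2025) for their deterministic setting. It descends from the analysis of Hedge (Freund and Schapire, 1997).
- The epochs of Algorithm 1 follow Hu et al. (2021), and its random prefix is due to Cesari and Colomboni (2026).
- Splitting a class until its majority vote survives a bounded number of further constraints is the irreducibility technique of Ghazi et al. (2021) and Lyu (2025). Lyu also samples from data-dependent candidate lists.
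- The lower bound puts rapidly decreasing masses along a branch of a tree, as in Bousquet et al. (2021). It uses a group-privacy estimate in the style of Karwa and Vadhan (2018).

The new ingredients are the prior, the shortlist potential, and the matching Kraft-type inequality for private learners.

## 3 Main Result for Every Class of Experts

### 3.1 The optimal $T$-independent rate

**Counting with a discount.** For bounded $w:\mathcal U\to[0,\infty)$, $\theta\ge0$ and a tree $\mathcal T$, define
$$\mathrm{val}_\theta(\mathcal T,w)=\sum_{\text{leaves }\lambda}e^{-\theta|\lambda|}\sup_{f\in[\lambda]}w(f),\qquad \|w\|_\theta=\sup_{\mathcal T}\mathrm{val}_\theta(\mathcal T,w),$$
with $\sup\emptyset=0$. We write $\|G\|_\theta$ for $\|\mathbf 1_G\|_\theta$, and $w(B)$ for $\sum_{f\in B}w(f)$. The quantity $\|w\|_\theta$ is homogeneous and monotone in $w$, nonincreasing in $\theta$, and at least $\sup w$.

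Let $w^{x,b}(f)=w(f)\mathbf 1\{f(x)=b\}$. Joining two trees under a root $x$ gives
$$\|w^{x,0}\|_\theta+\|w^{x,1}\|_\theta\le e^\theta\|w\|_\theta.\tag{1}$$
Evaluating a separating tree gives
$$w(B)\le e\,\|w\|_{1/m}\quad\text{for every $m$-separated }B.\tag{2}$$

**Lemma 1 (Change of scale).**

(a) If $p\ge2$ and $\theta'\ge(4\theta)^p$, then $\|w^p\|_{\theta'}\le\|w\|_\theta^p$.

(b) If $d<\infty$ and $0<\theta\le1$, then $\|\mathcal H\|_\theta\le\theta^{-d}$.

(c) If $m\ge\max\{C_0,d^2\}$, then $\|\mathcal H\|_{m^{-5}}\le K(m)^{80}$.

The proof is in Appendix A.

**A prior that measures neighborhoods.** Let $d<\infty$ and fix an integer $M\ge\max\{C_0,d^2\}$. Put
$$\theta=1/M,\qquad k=M^6,\qquad m=M^{10},\qquad\eta=\varepsilon/2.$$
For a finite set $A\subseteq\mathcal X$, the *cylinder* $[f|A]$ consists of the predictors that agree with $f$ on $A$. Let $\omega(f)$ be the largest $u\ge0$ such that
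$$\|\mathcal H\cap[f|A]\|_\theta\ge\min\{u,e^{\theta(k-|A|)}\}\quad\text{for all }|A|\le k.\tag{3}$$
A largest $u$ exists: the condition is closed, and $A=\emptyset$ bounds $u$ because $\|\mathcal H\|_\theta\le M^d\le e^M<e^{\theta k}$. Our prior is $\pi=\omega^{12}$.

Let $\bar{\mathcal H}\supseteq\mathcal H$ be the set of predictors that agree with some expert on each set of at most $k$ points. By (3), $\omega\ge1$ on $\bar{\mathcal H}$ and $\omega=0$ elsewhere.

For example, let $\mathcal H$ be the indicators of single points in an infinite domain. Each expert has $\omega=1$, while the zero function has $\omega$ of order $M$. The prior has infinite mass, but the zero function outweighs every $m$-separated set of experts.

**The selection rule.** For a sample $S$ of $n$ examples, let $L_S(f)$ be the number of mistakes of $f$, and let $w_S=\pi e^{-\eta L_S}$. Define
$$N(w)=\sup_{B\ m\text{-separated}}w(B),\qquad Z(S)=\inf_{F\subseteq\mathcal U\text{ finite}}\Big\{w_S(F)+2N(w_S\mathbf 1_{F^c})\Big\}.\tag{4}$$
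We have $0<Z(S)<\infty$ by Lemma 4(b) below. The *shortlist* $F_S$ is a finite set whose objective in (4) is at most $(1+\theta2^{-n})Z(S)$. We fix one such choice for each multiset $S$.

The rule $\mathrm{Select}_M(S)$ runs the exponential mechanism (McSherry and Talwar, 2007) on the shortlist:

- If $w_S(F_S)\ge e^{-M}$, it draws $f\in F_S$ with probability proportional to $w_S(f)$.
- Otherwise it does the same after adding a symbol $\perp$ of weight $e^{-2M}$. If $\perp$ is drawn, the learner publishes $J_0$.

We denote the law of this draw by $q_S$.

**Theorem 1 (Main result: the optimal rate for every class).** For every class $\mathcal H$, every $0<\varepsilon\le1$ and every $0\le\delta\le c(\varepsilon/d)^2$,
$$R^*(\mathcal H;\varepsilon,\delta)=\Theta\left(\frac{\log K(1/\delta)}{\varepsilon}\right).$$
Whenever this is finite, Algorithm 1 is $(\varepsilon,\delta)$-DP and attains the upper bound for all $T$ simultaneously.

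**Corollary 1.** For every class, $R^*(\mathcal H;\varepsilon,0)=\Theta(\frac{\log|\mathcal H|}{\varepsilon})$. In particular, pure DP allows bounded regret only for finite classes. For $0<\delta\le c(\varepsilon/d)^2$,
$$\Omega\left(\frac d\varepsilon\right)\le R^*(\mathcal H;\varepsilon,\delta)\le O\left(\frac{d\log(1/\delta)}\varepsilon\right).$$

Indeed, $2^d\le K(1/\delta)\le e\,\delta^{-d}$ by the definition of $d$, (2) and Lemma 1(b).

**Remark 1 (Examples).** In the range of Theorem 1:

- Indicators of single points in a domain of size $s$ have $K(m)=\min\{s,\lfloor m\rfloor+1\}$. Their rate is $\frac1\varepsilon\log\min\{s,1/\delta\}$.
- Indicators of sets of at most $d$ points in an infinite domain have $K(m)\ge\binom{\lfloor m\rfloor}d$. Their rate is $\frac d\varepsilon\log\frac1\delta$.
- Thresholds on $s$ points are separated by binary search. Their rate is $\frac{\log s}\varepsilon$ under both pure and approximate DP.

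**Remark 2 (Comparison with other models).** Thresholds can be PAC learned under approximate DP with a sample size polynomial in $\log^*s$ (Kaplan et al., 2020). More generally, $v$ and $d$ do not determine the private sample complexity (Dharangutte and Sanyal, 2026). By Corollary 1, $d$ does determine the cumulative error, within a factor $\log(1/\delta)$. The corollary also separates i.i.d. data from oblivious adversaries, for whom the corresponding rate is $d/\delta$.

### 3.2 Lower bound

**Theorem 2 (Lower bound for every class).** For every class $\mathcal H$, every $0<\varepsilon\le1$ and every $0\le\delta\le c\varepsilon$,
$$R^*(\mathcal H;\varepsilon,\delta)\ge\frac{\log\|\mathcal H\|_{2\delta/\varepsilon}}{2e^8\,\varepsilon}.$$

*Proof sketch.* We walk down a tree and give each new example much less mass than the one before. At a node, a private learner can learn one label quickly only by sometimes predicting it when it is wrong. If $c_b/\varepsilon$ is the expected number of mistakes at that node when the label is $b$, this tradeoff reads
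$$e^{-2e^8c_0}+e^{-2e^8c_1}\le1+2\delta/\varepsilon+o(1).$$
Multiplying these inequalities down the tree yields an expensive leaf. Appendix D has the full proof.

*Proof of the lower bound in Theorem 1.* For $\delta=0$, use $\|\mathcal H\|_0=|\mathcal H|$. For $\delta>0$ we have $(8\delta/\varepsilon)^2\le\delta$, so Lemma 1(a) gives $\|\mathcal H\|_\delta\le\|\mathcal H\|_{2\delta/\varepsilon}^2$. Since $|\mathcal H|\ge2$, also $\|\mathcal H\|_\delta\ge2e^{-\delta}\ge\sqrt e$. By (2),
$$K(1/\delta)\le e\|\mathcal H\|_\delta\le\|\mathcal H\|_\delta^3\le\|\mathcal H\|_{2\delta/\varepsilon}^6.$$
Now apply Theorem 2. ∎

### 3.3 Upper bound

**Two lemmas given by the prior.** The first says that passing from $\mathbf 1_{\mathcal H}$ to $\omega$ does not increase the total size, and that each predictor is as heavy as its smallest neighborhood.

**Lemma 2 (The prior).**

(a) $\|\omega\|_{2\theta}\le\|\mathcal H\|_\theta\le e^M$.

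(b) Every $g\in\mathcal U$ satisfies $\omega(g)\ge\inf_{|A|\le k}\|\omega\mathbf 1_{[g|A]}\|_{2\theta}$.

(c) For every $g\in\mathcal U$ and every distribution $Q$ on $\mathcal X$, there is a set $A$ with $|A|\le M^5$ such that $Q(f\ne g)\le M^{-4}$ for all $f\in\bar{\mathcal H}\cap[g|A]$.

The second says that, for any data, one separated set dominates all the others.

**Lemma 3 (Dominating set).** For every sample $S$ there is an $m$-separated set $B_S$ with
$$N(w_S\mathbf 1_{B_S^c})\le15\theta\,\big(w_S(B_S)+e^{-2M}\big).$$

These are proved in Appendices B and C. The set $B_S$ is used only in the analysis. We show next that the shortlist almost coincides with it. Put $\zeta=33\theta$ and $Y_S=w_S(F_S)+e^{-2M}$.

**Lemma 4 (The shortlist).** For every sample $S$:

(a) $w_S(F_S\setminus B_S)+N(w_S\mathbf 1_{F_S^c})\le\zeta Y_S$.

(b) For all $h\in\mathcal H$, $\ e^{-\eta L_S(h)}\le N(w_S)\le Z(S)\le2N(\pi)\le2e\|\mathcal H\|_\theta^{12}$.

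(c) If some expert has $L_S(h)\le M$, then $w_S(F_S)\ge e^{-M}$, $\ Y_S\le2w_S(F_S)$ and $Z(S)\le(1+4\zeta)w_S(F_S)$.

*Proof.* We drop the subscript $S$.

For (b), singletons are separated and $\pi\ge1$ on $\mathcal H$. Every separated $B'$ and finite $F'$ satisfy $w(B')\le w(F')+N(w\mathbf 1_{F'^c})$, so $N(w)\le Z$. The choice $F'=\emptyset$ gives $Z\le2N(\pi)$. The last inequality follows from (2), Lemma 1(a) with $1/m\ge(8\theta)^{12}$, and Lemma 2(a).

For (a), let $W=w(B)+e^{-2M}$ and let $E$ be the left side of (a). Since $B$ is separated, $N(w\mathbf 1_{F^c})\ge w(B\setminus F)$. Hence the objective of $F$ in (4) is at least $w(B)+E$. Comparing with the candidate $B$ and using Lemma 3, this objective is at most
$$(1+\theta)\big(w(B)+30\theta W\big)\le w(B)+32\theta W.$$
So $E\le32\theta W$. Also $W\le Y+w(B\setminus F)\le Y+E$. Together these give $E\le33\theta Y$.

For (c), parts (a) and (b) give $e^{-M/2}\le Z\le w(F)+2\zeta Y$. This forces $w(F)\ge e^{-M}$, and the other two claims follow. ∎

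**Lemma 5 (Privacy).** $\mathrm{Select}_M$ is $(\varepsilon,O(1/M))$-DP.

*Proof.* Let $S$ and $S'$ differ in one example, and mark the objects for $S'$ with primes. Then $e^{-\eta}w'\le w\le e^\eta w'$. Since $B$ is separated, Lemma 4(a) for both samples gives
$$w(F\setminus F')\le w(F\setminus B)+e^\eta w'(B\setminus F')\le\zeta Y+e^\eta\zeta Y'.$$
Let $\tilde q$ be the law obtained when $\perp$ is always added. Its normalizing constant is $Y$. For every event $E$,
$$Y\tilde q(E)\le e^\eta Y'\tilde q'(E)+\zeta Y+e^\eta\zeta Y'.$$
Taking the sure event and exchanging the samples gives $Y'\le e^\eta\frac{1+\zeta}{1-\zeta}Y$. Dividing the display by $Y$ therefore gives $\tilde q(E)\le e^{2\eta}\tilde q'(E)+O(\zeta)$.

Finally, $q$ omits $\perp$ only when $\tilde q(\perp)\le e^{-M}$. So $q$ and $\tilde q$ are within $e^{-M}$ in total variation, and likewise for $S'$. ∎

*Proof of the upper bound in Theorem 1.* Suppose first that $\delta>0$. Every $M$ in Table 2 is at least $\delta^{-4}$. Thus $M\ge\max\{C_0,d^2\}$, and each selection is $(\varepsilon,\delta)$-DP by Lemma 5. For a fixed input sequence the selections are independent, and each example enters at most one of them. So Algorithm 1 is $(\varepsilon,\delta)$-DP.

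Let $S_n=(z_1,\dots,z_n)$ and $f_n\sim q_{S_n}$. The predictor $J_r$ is used for at most $2^r$ rounds, and only if $2^r\le T$. Its sample size is uniform on a set of at least $2^{r-2}$ integers, and these sets are disjoint for different $r$. Hence, for every $\mathcal P$,
$$\mathrm{PseudoRegret}\le1+4\sum_{n=1}^T\mathbb E[\Delta(f_n)_+].\tag{5}$$

Now let $\mathcal P$ be realizable. Almost surely $L_{S_n}(h^*)=0$ for all $n$. Thus $Z(S_n)\ge1$ and Lemma 4(c) applies. Put $e_n=\mathbb E_{f\sim q_{S_n}}\ell(f,z_{n+1})$, and use $F_{S_n}$ as a candidate in the definition of $Z(S_{n+1})$. The new example multiplies the weight of each predictor that errs by $e^{-\eta}$, and it cannot increase the second term in (4). Therefore
$$Z(S_{n+1})\le(1+\theta2^{-n})Z(S_n)-(1-e^{-\eta})\,w_{S_n}(F_{S_n})\,e_n\le Z(S_n)\Big(1+\theta2^{-n}-\frac\eta4e_n\Big).$$
The last step uses $1-e^{-\eta}\ge\eta/2$ and $w_{S_n}(F_{S_n})\ge Z(S_n)/2$. Taking logarithms and summing,
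$$\frac\eta4\sum_{n\ge0}e_n\le\log Z(\emptyset)+2\theta\le12\log\|\mathcal H\|_\theta+2.$$
Here $\theta=n_0^{-2}\ge\delta^5$, so Lemma 1(c) gives
$$\log\|\mathcal H\|_\theta\le80\log K(1/\delta).\tag{6}$$
Since $\mathbb E e_n=\mathbb E\Delta(f_n)$ and $K(1/\delta)\ge2$, the bound follows from (5).

For $\delta=0$ and finite $\mathcal H$, the ordinary exponential mechanism is $\varepsilon$-DP. The same calculation applies with $Z(S)=\sum_{h\in\mathcal H}e^{-\eta L_S(h)}$ and $Z(\emptyset)=|\mathcal H|$. ∎

## 4 A $T$-Independent Rate for the Noisy Setting

We now allow any distribution $\mathcal P$. Define
$$\Delta_{\min}=\inf\{\Delta(h):h\in\mathcal H,\ \mathbb P[h(x)\ne h^*(x)]>0\},$$
with $\Delta_{\min}=1$ if there is no such expert. The gap may be zero, and the learner does not know it.

**Theorem 3 (Main result 2: noisy labels).** Let $0<\varepsilon\le1$, $0\le\delta\le c(\varepsilon/d)^2$ and $K(1/\delta)<\infty$. Algorithm 1, specified as in Table 2, is $(\varepsilon,\delta)$-DP. For all $\mathcal P$ and $T$,
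$$\mathrm{PseudoRegret}=O\left(\min\Big\{\sqrt{vT},\frac v{\Delta_{\min}}\Big\}+\frac{\log K(1/\delta)}\varepsilon\right).$$

*Proof sketch.* For $n\le n_0$ the prior is fixed, and the empirical excess losses of the selections telescope against $\log N(w_{S_n})$. For $n>n_0$, the error due to privacy is smaller than the sampling error. Uniform convergence over $\mathcal H$ controls the sampling error in both ranges. Appendix E has the full proof.

**Remark 3 (Connection to the problem of Hu and Mehta).** Given $K$ actions with losses in $[0,1]$, apply the Bernoulli resampling of Wu and Wang (2025) to each loss vector to obtain $x_t\in\{0,1\}^K$. Let $h_j(x)=x_j$ and $y_t=0$. For $\delta=0$ the algorithm publishes only experts, and $v\le\log_2K$. Theorem 3 then recovers the optimal rate $O(\frac{\log K}{\Delta_{\min}}+\frac{\log K}\varepsilon)$ of Cesari and Colomboni (2026). Unlike Theorem 1, Theorem 3 is not claimed to be tight for each individual class.

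## 5 Conclusion

On i.i.d. realizable data, every class of experts behaves under $(\varepsilon,\delta)$-DP like a set of $K(1/\delta)$ unrelated actions. The same quantity bounds the additive cost of privacy under noise.

Two limitations remain. The selection rule may publish predictors outside $\mathcal H$, and we make no claim about its running time. Also, for $c(\varepsilon/d)^2<\delta\le c\varepsilon$, Theorems 1 and 2 determine the rate only within a factor $O(\log(2d/\varepsilon))$.

## A Proof of Lemma 1

**(a)** We may assume $\|w\|_\theta<\infty$. We prove $\mathrm{val}_{\theta'}(\mathcal T,w^p)\le\|w\|_\theta^p$ for all such $w$ by induction on $\mathcal T$. A single leaf is immediate.

Let the root be $x$, and let $a\ge b$ be the two numbers $\|w^{x,0}\|_\theta$ and $\|w^{x,1}\|_\theta$. We may assume $a>0$. Put $t=b/a\le1$. By induction, the value of the tree is at most $e^{-\theta'}(1+t^p)a^p$.

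If $t\le4\theta$, then $t^p\le\theta'$, and the value is at most $a^p\le\|w\|_\theta^p$.

If $t>4\theta$, then $\log(1+t)\ge t/2\ge2\theta$. By (1),
$$\|w\|_\theta^p\ge\big(e^{-\theta}(1+t)\big)^pa^p\ge(1+t)^{p/2}a^p\ge(1+t^p)a^p.$$

**(b)** We show by induction on $\mathcal T$ that $\mathrm{val}_\theta(\mathcal T,\mathbf 1_G)\le\theta^{-j}$ for every nonempty class $G$ of Littlestone dimension at most $j$. A single leaf has value $1$. At an internal root, one part of $G$ is empty or has dimension at most $j-1$. The value is therefore at most
$$e^{-\theta}(\theta^{-j}+\theta^{1-j})=e^{-\theta}(1+\theta)\theta^{-j}\le\theta^{-j}.$$

**(c)** Let $\theta=m^{-1/4}$. In any tree, at most $K(m)$ leaves of depth at most $m$ have cells that meet $\mathcal H$. By (b) and $d\le\sqrt m$, the deeper leaves contribute at most
$$e^{-\theta m/2}\|\mathcal H\|_{\theta/2}\le\exp\big(-m^{3/4}/2+\sqrt m\log(2m^{1/4})\big)\le1$$
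to the value. So $\|\mathcal H\|_\theta\le K(m)+1\le K(m)^2$. Apply (a) with $p=40$, using $m^{-5}\ge(4\theta)^{40}$. ∎

## B Proof of Lemma 2

We claim that, for every tree $\mathcal T$, every $j\le k$ and every cylinder $\mathcal C$ that fixes at most $j$ points,
$$\|\mathcal H\cap\mathcal C\|_\theta\ge\min\{\mathrm{val}_{2\theta}(\mathcal T,\omega\mathbf 1_{\mathcal C}),\ e^{\theta(k-j)}\}.\tag{7}$$
The inequality is also trivially true for $\mathcal C=\emptyset$.

Suppose $j=k$. If the value is positive, then $\mathcal C$ contains an element of $\bar{\mathcal H}$, and hence an expert. The left side is then at least $1$, as required.

For $j<k$ we use induction on $\mathcal T$. For a single leaf, apply (3) to each $f\in\mathcal C$ and take the supremum.

Otherwise the root splits $\mathcal C$ into two parts, each empty or a cylinder fixing at most $j+1$ points. Let $a\ge b$ be the values of the two subtrees on their respective parts. The value of $\mathcal T$ is $e^{-2\theta}(a+b)$. Put $s=e^{\theta(k-j-1)}$. By (1) and induction,
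$$\|\mathcal H\cap\mathcal C\|_\theta\ge e^{-\theta}\big(\min\{a,s\}+\min\{b,s\}\big).\tag{8}$$
There are three cases.

1. If $a\le s$, the right side of (8) is at least the value of $\mathcal T$.
2. If $a>s$ and $b\ge(e^{2\theta}-1)a$, then $\min\{b,s\}\ge(e^{2\theta}-1)s$. The right side of (8) is at least $e^\theta s=e^{\theta(k-j)}$.
3. If $b<(e^{2\theta}-1)a$, the value of $\mathcal T$ is less than $a$. The subtree giving $a$ has value at least $a$ on all of $\mathcal C$. Apply the induction hypothesis to this subtree, with the same $\mathcal C$ and $j$.

This proves (7). Taking the supremum over trees gives, for all $g$ and $|A|\le k$,
$$\|\mathcal H\cap[g|A]\|_\theta\ge\min\{\|\omega\mathbf 1_{[g|A]}\|_{2\theta},\ e^{\theta(k-|A|)}\}.$$
For $A=\emptyset$ this gives (a), since $\|\mathcal H\|_\theta\le e^M<e^{\theta k}$. It also shows that the infimum in (b) is an admissible $u$ in (3), which gives (b).

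For (c) we use the net theorem (Haussler and Welzl, 1987; Blumer et al., 1989). For a set system of VC dimension $v\ge1$, a distribution $Q$ and $0<\xi\le1/2$, it provides $O(\frac v\xi\log\frac v\xi)$ points that meet every set of measure greater than $\xi$.

Since $k>v$, the class $\bar{\mathcal H}$ has VC dimension $v$. So does the system of sets $\{f\ne g\}$ with $f\in\bar{\mathcal H}$. Take $\xi=M^{-4}$. As $v\le\sqrt M$, the net has at most $M^5$ points. ∎

## C Proof of Lemma 3

Put $s(f)=\eta L_S(f)/12$ and $u=\omega e^{-s}$, so that $w_S=u^{12}$. For $\mathcal C\subseteq\mathcal U$, let $\rho(\mathcal C)=\|u\mathbf 1_{\mathcal C}\|_{2\theta}$. Call $\mathcal C$ *light* if $\rho(\mathcal C)\le e^{-M^2}$. Call $f\in\mathcal C$ a *core* of $\mathcal C$ if $u(f)\ge e^{-2\theta}\rho(\mathcal C)$.

**Step 1: a cylinder without a core can be split.** Let $\mathcal C$ be a cylinder that is not light and has no core. We show that there is a set $A$ with $|A|\le2k$ such that every labeling of $A$ cuts out a part of $\mathcal C$ with $\rho\le e^{-\theta}\rho(\mathcal C)$.

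For each $x$, let $g(x)$ be a label $b$ maximizing $\rho(\mathcal C\cap\{f:f(x)=b\})$. By (1), the part with the other label has
$$\rho\le\tfrac12e^{2\theta}\rho(\mathcal C)\le e^{-\theta}\rho(\mathcal C).$$
So every labeling that disagrees with $g$ satisfies the required bound. If no suitable $A$ exists, then
$$\rho(\mathcal C\cap[g|A])>e^{-\theta}\rho(\mathcal C)\quad\text{for all }|A|\le2k.\tag{9}$$
Applying (9) to each single point fixed by $\mathcal C$ shows that $g\in\mathcal C$.

Apply Lemma 2(c) to $g$ and the empirical distribution of the examples in $S$ that $g$ misclassifies. Call the resulting set $A_0$, and take $A_0=\emptyset$ if there are no such examples. With $\xi=M^{-4}$, every $f\in\bar{\mathcal H}\cap[g|A_0]$ has $s(f)\ge(1-\xi)s(g)$.

For $|A|\le k$, we apply (9) to $A\cup A_0$ and obtain
$$e^{-\theta}\rho(\mathcal C)\le e^{-(1-\xi)s(g)}\,\|\omega\mathbf 1_{[g|A]}\|_{2\theta}.$$
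Take the infimum over $A$ and use Lemma 2(b):
$$e^{-\theta}\rho(\mathcal C)\le e^{-(1-\xi)s(g)}\omega(g)=e^{\xi s(g)}u(g).\tag{10}$$
Since $\rho(\mathcal C)>e^{-M^2}$ and $\omega(g)\le e^M$, the inequality in (10) gives $s(g)\le2M^2$. Hence $\xi s(g)\le\theta$, and (10) says that $g$ is a core. This is a contradiction.

**Step 2: the tree.** Start from $\mathcal U$, where $\rho\le e^M$ by Lemma 2(a). Whenever a cell is not light and has no core, query all the points provided by Step 1. Each stage multiplies $\rho$ by at most $e^{-\theta}$, so every branch ends within $M(M+M^2)\le2M^3$ stages. The depth is at most $4M^9\le m$.

Choose one core $f_{\mathcal C}$ in each final cell $\mathcal C$ that is not light. These cores form an $m$-separated set, which we take as $B_S$.

**Step 3: the cores dominate.** Let $B'$ be any $m$-separated set. Since $1/m\ge(8\theta)^{11}$, inequality (2) and Lemma 1(a) give
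$$\sum_{f\in B'\cap\mathcal C}u(f)^{11}\le e\,\rho(\mathcal C)^{11}\quad\text{for every }\mathcal C\subseteq\mathcal U.\tag{11}$$

Let $\mathcal C$ be a final cell that is not light, and let $f\in\mathcal C\setminus\{f_{\mathcal C}\}$. Applying (1) at a point where these two predictors differ gives
$$u(f)\le(e^{2\theta}-e^{-2\theta})\rho(\mathcal C)\le5\theta\rho(\mathcal C).$$
Combining this with (11),
$$w_S\big((B'\cap\mathcal C)\setminus\{f_{\mathcal C}\}\big)\le5e\theta\,\rho(\mathcal C)^{12}\le5e^{1+24\theta}\theta\,w_S(f_{\mathcal C})\le15\theta\,w_S(f_{\mathcal C}).$$

On light cells, $u\le e^{-M^2}$. By (11) for $\mathcal U$, the elements of $B'$ in all light cells together weigh at most $e^{-M^2+1+11M}\le\theta e^{-2M}$. Adding these bounds over the final cells proves the lemma. ∎

## D Proof of Theorem 2

Put $\theta=\delta/\varepsilon$ and $C=2e^8$. Fix a tree of depth $D\ge1$, a large number $a\ge1$, and $0<\beta<1/2$. Put $\xi=e^{-2a}$. We may assume $2\theta+\xi\le e^{-8}/2$. For $1\le i\le D$ let
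$$p_i=\beta^{i-1},\qquad n_i=\lceil a/(\varepsilon p_i)\rceil.$$
Let $T=n_D$, and fix any $(\varepsilon,\delta)$-DP learner for this horizon.

**Distributions on the tree.** Give the root an arbitrary distribution. Suppose a node at depth $i-1$ carries the point $x$ and has distribution $\mathcal P$. Its child $b\in\{0,1\}$ receives the mixture $\mathcal P_b$ that outputs $(x,b)$ with probability $p_i$ and draws from $\mathcal P$ otherwise.

Because $p_1=1$, the distribution at a leaf is supported on the examples along its path. It is therefore realizable whenever the cell of the leaf meets $\mathcal H$.

For the node above, define
$$e_b(t)=\mathbb P_{\mathcal P_b}[I_t(x)\ne b],\qquad\gamma=\varepsilon p_i,\qquad c_b=\gamma\sum_{t\le n_i}e_b(t).$$
We call $c_b$ the *cost* of the edge to child $b$.

**Step 1: comparing the two children.** For any event $E$ concerning $I_t$,
$$\mathbb P_{\mathcal P_1}[E]+\theta\le e^{2\gamma(t-1)}\big(\mathbb P_{\mathcal P_0}[E]+\theta\big),\tag{12}$$
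and the same holds with $0$ and $1$ exchanged.

To see this, change the laws of the first $t-1$ examples one at a time. Let $\phi(z)$ be $\theta$ plus the probability of $E$ when the example being changed is set to $z$. Since $\delta\le(e^\varepsilon-1)\theta$, privacy gives $\sup\phi\le e^\varepsilon\inf\phi$. Thus
$$\mathbb E_{\mathcal P_1}\phi-\mathbb E_{\mathcal P_0}\phi=p_i\big(\phi(x,1)-\phi(x,0)\big)\le p_i(e^\varepsilon-1)\inf\phi\le2\gamma\,\mathbb E_{\mathcal P_0}\phi.$$
Each change costs a factor of at most $e^{2\gamma}$, which proves (12).

**Step 2: the inequality at one node.** We show that
$$e^{-Cc_0}+e^{-Cc_1}\le1+2\theta+\xi.\tag{13}$$
By symmetry assume $c_1\ge c_0$, and put $\Lambda=\max\{c_1,1\}$. We first prove
$$c_0\ge e^{-8\Lambda}-2\theta-\xi.\tag{14}$$

If $4\Lambda/\gamma>n_i$, then $\Lambda>a/4$, and the right side of (14) is negative.

Otherwise consider the rounds $t\le\lceil4\Lambda/\gamma\rceil\le n_i$. At most $2\Lambda/\gamma$ of them have $e_1(t)>1/2$, so at least $2\Lambda/\gamma$ have $e_1(t)\le1/2$. In each of the latter rounds, (12) for $E=\{I_t(x)=1\}$ gives $e_0(t)\ge\frac12e^{-8\Lambda}-\theta$. Hence $c_0\ge\Lambda(e^{-8\Lambda}-2\theta)_+$, which implies (14).

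We now deduce (13). If $c_1\le1$, then (14) gives $c_1\ge c_0\ge e^{-8}/2$, and the left side of (13) is at most $2/e$. If $c_1>1$, then $e^{-Cc_1}\le e^{-8\Lambda}$, while (14) gives
$$e^{-Cc_0}\le1-\min\{c_0,\tfrac12\}\le1-e^{-8\Lambda}+2\theta+\xi.$$

**Step 3: an expensive leaf.** Let $c(\lambda)$ be the total cost of the path to $\lambda$. Induction on the tree using (13) gives
$$\sum_\lambda e^{-Cc(\lambda)}e^{-(2\theta+\xi)|\lambda|}\le1.$$
Restrict the sum to leaves whose cells meet $\mathcal H$. One of these leaves must satisfy
$$Cc(\lambda)\ge\log\mathrm{val}_{2\theta+\xi}(\mathcal T,\mathbf 1_{\mathcal H}),$$
where $\mathcal T$ is the fixed tree.

**Step 4: the regret at this leaf.** The distribution $\mathcal P_\lambda$ is a mixture in which the $i$th example on the path has coefficient at least $(1-2\beta)p_i$. Its total variation distance from the distribution at depth $i$ on the path is at most $\sum_{j>i}p_j\le2\beta p_i$.

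Since $p_in_i\le2a/\varepsilon$, replacing the latter distribution by $\mathcal P_\lambda$ changes the probability of any event in the first $n_i$ rounds by at most $4\beta a/\varepsilon$. We count the mistakes on the $i$th mixture component only during these rounds, and sum over $i$:
$$\mathrm{PseudoRegret}(\mathcal A;T,\mathcal P_\lambda)\ge(1-2\beta)\frac{c(\lambda)}\varepsilon-\frac{8D\beta a^2}{\varepsilon^2}.$$

The horizon did not depend on the learner. Therefore
$$R^*\ge(1-2\beta)\frac{\log\mathrm{val}_{2\theta+\xi}(\mathcal T,\mathbf 1_{\mathcal H})}{C\varepsilon}-\frac{8D\beta a^2}{\varepsilon^2}.$$
Let $\beta\to0$, then $a\to\infty$, and take the supremum over trees. ∎

## E Proof of Theorem 3

Privacy and (5) hold as in Section 3.3. Suppose first that $\delta>0$. Since $M\ge n$ at sample size $n$, Lemma 4(c) always applies. In particular, $f_n\in\bar{\mathcal H}$. Define
$$\hat\Delta_n(f)=\frac{L_{S_n}(f)-L_{S_n}(h^*)}n,\qquad V_n=n^{-1/2}+\sup_{h\in\mathcal H}|\hat\Delta_n(h)-\Delta(h)|,$$
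and let $G_n=V_n\mathbf 1\{V_n>\Delta_{\min}/2\}$.

**Sampling error.** For a class of VC dimension $v$, the expected uniform deviation of empirical means is $O(\sqrt{v/n})$ (Vershynin, 2018, Section 8.3). Together with the bounded differences inequality, this gives $\mathbb EV_n^3=O((v/n)^{3/2})$. Hence $\mathbb EG_n=O(\sqrt{v/n})$.

If $\Delta_{\min}>0$, we also have $\mathbb EG_n\le4\,\mathbb EV_n^3/\Delta_{\min}^2$. Splitting the sum at $n=v/\Delta_{\min}^2$ gives
$$\sum_{n\le T}\mathbb EG_n=O\big(\min\{\sqrt{vT},\,v/\Delta_{\min}\}\big).\tag{15}$$

**Replacing $f_n$ by an expert.** Apply Lemma 2(c) to $f_n$ and the law of $x$, and add the $n$ sample points to the resulting set. This gives at most $M^5+n\le k$ points, so some $h_n\in\mathcal H$ agrees with $f_n$ on all of them. Then
$$\hat\Delta_n(h_n)=\hat\Delta_n(f_n),\qquad\Delta(f_n)_+\le\Delta(h_n)+n^{-4}.$$
By (5), it remains to bound $\sum_{n\le T}\mathbb E\Delta(h_n)$.

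**Sample sizes $n\le n_0$.** Almost surely, every $h\in\mathcal H$ satisfies
$$\Delta(h)\le2\hat\Delta_n(h)+2G_n.\tag{16}$$
If $V_n>\Delta_{\min}/2$, this follows from $\Delta(h)\le2\Delta(h)\le2\hat\Delta_n(h)+2V_n$. Otherwise there are two possibilities. Either $h=h^*$ on the support of $x$, and both sides vanish. Or $\Delta(h)\ge\Delta_{\min}\ge2V_n$, and then $\hat\Delta_n(h)\ge\Delta(h)/2$.

We bound the empirical terms by a be-the-leader argument (Kalai and Vempala, 2005). The prior is the same for all $n\le n_0$. Write $w_n,F_n,B_n,q_n$ for the objects associated with $S_n$. The set $F_n\cap B_n$ is $m$-separated, and $w_n(F_n\setminus B_n)\le2\zeta w_n(F_n)$ by Lemma 4. Using $1\le e^{\eta\ell}\le2$ and Jensen's inequality,
$$N(w_{n-1})\ge\sum_{f\in F_n\cap B_n}w_n(f)e^{\eta\ell(f,z_n)}\ge(1-4\zeta)\,w_n(F_n)\exp\big(\eta\,\mathbb E_{f\sim q_n}\ell(f,z_n)\big).$$
Lemma 4 also gives $N(w_n)\le(1+4\zeta)w_n(F_n)$. Hence
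$$\eta\,\mathbb E_{f\sim q_n}\ell(f,z_n)\le\log N(w_{n-1})-\log N(w_n)+9\zeta.\tag{17}$$

Sum (17) up to $n'=\min\{T,n_0\}$. We have $9\zeta n'\le1$ and $N(w_{n'})\ge e^{-\eta L_{S_{n'}}(h^*)}$. Since $q_n$ depends only on the multiset $S_n$, exchangeability gives $\mathbb E\,\ell(f_n,z_n)=\mathbb E\,L_{S_n}(f_n)/n$. Therefore
$$\sum_{n\le n'}\mathbb E\hat\Delta_n(f_n)\le\frac{\log N(\pi)+1}\eta=O\left(\frac{\log K(1/\delta)}\varepsilon\right),$$
where the last step uses Lemma 4(b) and (6). With (15) and (16), this bounds the contribution of $n\le n_0$.

**Sample sizes $n>n_0$.** Here $M=n^2$, so $N(\pi)\le e\,n^{24d}$ by Lemmas 4(b) and 1(b). The set $F_n\setminus B_n$ has $q_n$-probability at most $2\zeta$. Moreover, $w_n(F_n)\ge\frac12e^{-\eta L_{S_n}(h^*)}$ by Lemma 4(b) and (c). Hence
$$q_n\big(\hat\Delta_n(f)>n^{-1/2}\big)\le2\zeta+2e\,n^{24d}e^{-\eta\sqrt n}=O(n^{-2}).$$
In the last step, $n>\delta^{-2}\ge c^{-2}(d/\varepsilon)^4$ gives $\eta\sqrt n\ge dn^{1/4}/(2\sqrt c)\ge26d\log n$.

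Outside this event, $\Delta(h_n)\le V_n$. Since $\Delta(h_n)$ is either zero or at least $\Delta_{\min}$, it is then at most $G_n$. Thus $\mathbb E\Delta(h_n)\le\mathbb EG_n+O(n^{-2})$, and (15) completes the proof for $\delta>0$.

**Pure DP.** For $\delta=0$ and finite $\mathcal H$, take $\pi=\mathbf 1_{\mathcal H}$, $N(w)=w(\mathcal H)$ and $h_n=f_n$. Jensen's inequality gives (17) with $\zeta=0$ for every $n$. Summing up to $T$ gives $\sum_{n\le T}\mathbb E\hat\Delta_n(f_n)\le\log|\mathcal H|/\eta$, and the result follows from (5), (15) and (16). ∎
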